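# Sparse subspace linear discriminant analysis: optimal rates under four moments and a computational threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Lei estimated the sparse Fisher and trace-ratio discriminant subspaces by semidefinite programming. We improve both of their error bounds, in polynomial time and assuming only four moments. For the Fisher subspace with $q$ relevant features, we obtain the optimal Gaussian rate from a sample of size linear in $q$, even when all the remaining discriminant directions are dense. For the trace-ratio subspace, we replace their $n^{-1/4}$ bound by the minimax rate. With the number of groups, the target dimension and the eigengap fixed, this rate is reached from $q\min(q,\beta^{-2})$ observations up to logarithms, where $\beta$ measures how visible the subspace is from the group means. A statistical query lower bound matches this sample size, although exhaustive search needs only about $q\log p$ observations.

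**Keywords:** Heavy tails; minimax rate; multigroup LDA; sparsity; statistical queries; trace ratio

## 1. Introduction

Linear discriminant analysis (LDA) reduces $p$ features, observed in $G$ groups, to $d$ linear combinations. Let $\Sigma_w$, $\Sigma_b$ and $\Sigma_t=\Sigma_w+\Sigma_b$ be the within-group, between-group and total covariance matrices. The Fisher criterion (FLDA) and the trace-ratio criterion (TRLDA) select
$$V_{\rm f}=\arg\max\{\mathrm{Tr}(V^T\Sigma_bV):V^T\Sigma_wV=I_d\},$$
$$V_{\rm t}=\arg\max\{\eta(V):V^TV=I_d\},\qquad \eta(V)=\frac{\mathrm{Tr}(V^T\Sigma_bV)}{\mathrm{Tr}(V^T\Sigma_tV)}.$$
The goal is to estimate $\Pi_{\rm f}=V_{\rm f}V_{\rm f}^T$ or $\Pi_{\rm t}=V_{\rm t}V_{\rm t}^T$ when the maximizer has at most $q$ nonzero rows.

For sub-Gaussian data, Li and Lei [1, Theorems 2.2 and 2.5] gave estimators with
$$\|\hat H_{\rm f}-\Pi_{\rm f}\|_F\lesssim\frac q{\lambda_d}\sqrt{\frac{\log p}n},\qquad \|\hat H_{\rm t}-\Pi_{\rm t}\|_F^2\lesssim\frac{R^2}\delta\sqrt{\frac{\log p}n}.\tag{1}$$
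In the first bound, $d=\mathrm{rank}(\Sigma_b)$, $\lambda_d$ is the $d$th eigenvalue of $\Sigma_w^{-1}\Sigma_b$, and $n$ is at least of order $q^2\log p$. In the second, $\delta$ is an eigengap and $R=\|\Pi_{\rm t}\|_{1,1}\in[d,q\sqrt d]$.

Other work on FLDA follows two lines. Regression-type methods [2–6] reach the rate $\sqrt{q\log p/n}$ for fixed $G$, several of them with $n$ linear in $q$; see [7] for related minimax theory. These sparse rates require light tails and sparsity of *all* discriminant directions. Generalized eigenvector methods [8,9] need only the leading directions to be sparse, but their semidefinite initializations require $n\gtrsim q^2\log p$. Heavy tails have been treated for two groups, under polynomial growth of $p$ [10] or elliptical symmetry [11]. For orthogonally constrained criteria there are bounds without sparsity [12]. We know of no improvement of the sparse TRLDA bound in (1).

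We prove three results.

1. For FLDA, the $\sqrt q$ rate and the linear sample size hold together with only four moments, unequal group covariances and dense trailing directions (Theorem 2.1).
2. For TRLDA, the minimax rate is $\delta^{-1}\sqrt{q(d+\log p)/n}$, and it is attained in polynomial time under four moments (Theorems 2.4 and 2.5).
3. In the statistical query model, the sample size needed for TRLDA moves from $q$ to $q^2$ according to an explicit parameter (Theorems 2.4 and 2.6).

Several tools are borrowed. Thresholded power iterations come from [13,14]. Kumar et al. [15] showed that fresh samples, an enlarged support and a final selection step let such an iteration find one sparse principal direction from a weak start. Robust gradients were combined with thresholding in [16], and our anchoring step is the variance reduction device of [17]. The computational lower bound uses the correlation method of [18,19].

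The observation behind our initial estimators is that row thresholding is a left multiplication. It therefore nearly preserves every sparse combination of the columns, even when the columns themselves cannot be estimated.

Section 2 states the results, Section 3 specifies the algorithms, and Section 4 discusses limitations. The proofs are in the appendix.

**Notations.** The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d., with group probabilities $\pi_y$, group means $\mu_y$ and overall mean $\mu$. We put $\Sigma_w=\mathbb E\,\mathrm{Cov}(X\mid Y)$. The $p\times G$ matrix $M$ has columns $\sqrt{\pi_y}(\mu_y-\mu)$, so $\Sigma_b=MM^T$. Let $L=\log\max(p,n)$.

For a matrix $Z$, $\|Z\|_{2,\infty}$ is the largest Euclidean row norm, $\|Z\|_{1,1}$ is the sum of absolute entries, $s_d(Z)$ is the $d$th singular value, and $\mathrm{orth}(Z)$ is an orthonormal basis of the column space $\mathrm{col}(Z)$. The map $\mathcal S_h$ replaces each row $z$ by $(1-h/\|z\|_2)_+z$. The Fantope is $\mathcal F^d=\{H:0\preceq H\preceq I,\ \mathrm{Tr}H=d\}$. Positive constants $C,c$ depend only on $\kappa$ below, and $O_F(x)$ denotes a matrix of Frobenius norm at most $Cx$.

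## 2. Method and theory

Fix $\kappa\ge16$. The upper bounds assume $n\ge CGL$ and the following conditions.

- **(C1)** $\kappa^{-1}I\preceq\Sigma_w\preceq\Sigma_t\preceq I$.
- **(C2)** $\mathbb E\langle u,X-\mu_Y\rangle^4\le\kappa$ for all unit vectors $u$.
- **(C3)** $\pi_y\ge1/(\kappa G)$ and $\mathbb E[(X-\mu)_j^2\mid Y=y]\le\kappa$ for all $y,j$.

The estimators use row-wise robust estimates $\hat M$, $\widehat{\Sigma_wZ}$ and $\widehat{\Sigma_tZ}$, defined in Section 3.1. Put
$$\tau^2=\frac{G+L}n\ \text{ for FLDA},\qquad \tau^2=\frac{d+L}n\ \text{ for TRLDA},\qquad \varepsilon=\tau\sqrt q.$$
Let $\ell$ be any number with $\ell\ge\log(3+Gd/\varepsilon)$. The choice $\ell=3\log n$ is allowed and does not require knowing $q$.

### 2.1. Sparse FLDA

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_w^{-1}\Sigma_b$, and let $d\le\mathrm{rank}(\Sigma_b)$. Assume that $\gamma=1-\lambda_{d+1}/\lambda_d>0$. Let $r$ be an upper bound for $1+\sum_{i>d}\lambda_i/\lambda_d$; one may always take $r=G$.

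*Initial stage.* We run thresholded gradient descent for the system $\Sigma_wZ=M$. Its solution may be dense and impossible to estimate. Nevertheless, the column space of the last iterate nearly contains $V_{\rm f}$, and we solve the Fisher problem inside that space.

*Refinement stage.* For an orthonormal $p\times d$ matrix $Q$, we repeatedly threshold and orthonormalize
$$\mathcal T_{\rm f}(Q)=Q-\widehat{\Sigma_wQ}+\hat M\hat M^TQ\,(Q^T\hat M\hat M^TQ)^{-1}Q^T\widehat{\Sigma_wQ}.\tag{2}$$

**Theorem 2.1.** *Suppose that $V_{\rm f}$ has at most $q$ nonzero rows and*
$$n\ge C\ell^2\,\frac{r\,q(G+L)}{\gamma^9\lambda_d}.\tag{3}$$
*The estimator of Section 3 runs in polynomial time and, with probability at least $1-e^{-L}$,*
$$\|\hat\Pi_{\rm f}-\Pi_{\rm f}\|_F\le\frac C\gamma\sqrt{\frac{q(G+L)}{n\lambda_d}}.$$
*If $d=\mathrm{rank}(\Sigma_b)$, take $\gamma=r=1$. The upper bounds in (C1) and (C2) are then needed only on vectors with at most $Cq\ell$ nonzero entries.*

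**Remark 2.1.** When $d=\mathrm{rank}(\Sigma_b)$, $p\ge n$ and $G\lesssim\log p$, this improves (1) by the factor $\sqrt{q/\lambda_d}$. For fixed $G,\gamma,\lambda_d$ and the smallest $\ell$, condition (3) is simply $n\ge C'qL$.

**Remark 2.2.** Four moments cannot be replaced by $a\in(2,4)$ moments. Moving probability $c/n$ of the noise in a single relevant feature to $\pm n^{1/a}$ cannot be detected reliably. It changes that feature's variance, and hence $\Pi_{\rm f}$, by order $n^{2/a-1}\gg n^{-1/2}$.

### 2.2. Sparse TRLDA

Put $\eta^*=\eta(V_{\rm t})$, $A_\eta=(1-\eta)\Sigma_t-\Sigma_w$ and $A=A_{\eta^*}$. Then $V_{\rm t}$ spans the top $d$ eigenvectors of $A$, whose eigenvalues sum to zero [20]. As in [1], assume that the gap $\delta$ between the $d$th and $(d+1)$th eigenvalues of $A$ is positive, and that $V_{\rm t}$ has at most $q$ nonzero rows. By (C1), $\|A_\eta\|_{op}\le1$ for $\eta\in[0,1]$, and $\delta\le1$.

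*Convex relaxation stage.* Let $\lambda=C\sqrt{L/n}$. Form $\hat A_\eta$ from symmetric estimates of $\Sigma_w$ and $\Sigma_t$ with entrywise errors at most $\lambda/2$. Consider the penalized programme of [1,21],
$$\hat f(\eta)=\max_{H\in\mathcal F^d}\{\langle\hat A_\eta,H\rangle-\lambda\|H\|_{1,1}\}.$$
Let $\tilde\eta$ be the largest point of the grid $\{0,1/n,\dots,1\}$ at which $\hat f\ge0$, or zero if there is none. Let $\hat H$ be a maximizer at $\tilde\eta$.

**Theorem 2.2.** *With probability at least $1-e^{-L}$,*
$$|\tilde\eta-\eta^*|\le\frac{CR\lambda}d,\qquad \|\hat H-\Pi_{\rm t}\|_F^2\le C\min\Big\{\frac{R\lambda}\delta,\ \frac{q^2\lambda^2}{\delta^2}\Big\}.$$

This already removes a factor $R$ from (1). To go below $q^2$ observations, we use the group means.

**Definition 2.3.** The *visibility* of $V_{\rm t}$ is
$$\beta=s_d\big(V_{\rm t}^T[M,AM,\dots,A^{d-1}M]\big).$$

The matrix here is Kalman's controllability matrix. We have $\lambda_{\min}(V_{\rm t}^T\Sigma_bV_{\rm t})\le\beta^2\le d$. By the Cayley–Hamilton theorem, $\beta=0$ exactly when $\mathrm{col}(V_{\rm t})$ contains an eigenvector of $A$ lying in $\ker\Sigma_b$. Such a vector is a principal component of $\Sigma_w$ along which the group means coincide.

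*Krylov stage.* When $\beta>0$, we build a thresholded version of $[M,AM,\dots,A^{d-1}M]$ and apply thresholded power steps to it.

*Refinement stage.* The counterpart of (2) is
$$\mathcal T_{\rm t}(Q)=Q+\tfrac12\big\{(1-\hat\eta(Q))\widehat{\Sigma_tQ}-\widehat{\Sigma_wQ}\big\},\qquad \hat\eta(Q)=1-\frac{\mathrm{Tr}(Q^T\widehat{\Sigma_wQ})}{\mathrm{Tr}(Q^T\widehat{\Sigma_tQ})}.\tag{4}$$

**Theorem 2.4.** *Suppose that*
$$n\ge C\ell^2q(d+L)\min\Big\{\frac q{\delta^6},\ \frac{(Gd)^7}{\delta^{13}\beta^2}\Big\}.\tag{5}$$
*The estimator of Section 3 runs in polynomial time and, with probability at least $1-e^{-L}$,*
$$\|\hat\Pi_{\rm t}-\Pi_{\rm t}\|_F\le\frac C\delta\sqrt{\frac{q(d+L)}n}.$$
*If running time is unrestricted, the minimum in (5) may be replaced by $Gd^3\delta^{-6}$.*

### 2.3. Lower bounds

All models in this subsection are Gaussian with a common covariance and equal group probabilities. They satisfy (C1)–(C3), and the target has at most $q$ nonzero rows.

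**Theorem 2.5.** *Let $2\le d<G$, $2d\le q\le p/4$ and $\varepsilon_0^2=q\{d+\log(p/q)\}/n$.*

*(a) Let $0<\lambda_0\le1/2$. For every estimator of $\Pi_{\rm f}$, there is a model with $\mathrm{rank}(\Sigma_b)=d$ and $\lambda_d\ge\lambda_0$ in which the Frobenius error is at least $c\min(1,\varepsilon_0/\sqrt{\lambda_0})$ with probability at least $c$.*

*(b) Let $0<\delta\le1/32$. For every estimator of $\Pi_{\rm t}$, there is a model with gap $\delta$ and $\beta^2\ge1/5$ in which the Frobenius error is at least $c\min(1,\varepsilon_0/\delta)$ with probability at least $c$.*

Part (a) is of a known type [7] and is included for completeness. Suppose that $L\asymp\log(p/q)$. Then the rate in Theorem 2.4 is optimal. The rate in Theorem 2.1 is optimal when $\gamma\asymp1$ and $G\lesssim d+L$, which includes $d=G-1$.

A statistical query algorithm sees the distribution through the oracle $\mathrm{VSTAT}(n)$ of [18]. Given $\phi(X,Y)\in[0,1]$ with mean $m$, this oracle returns any number within $\max\{1/n,\sqrt{m(1-m)/n}\}$ of $m$.

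**Theorem 2.6.** *Let $G=3$, $d=2$, $q\ge6$, $p\ge q^3$ and $\beta_0\in[0,1/2]$. Let $j\ge3$ be an integer with*
$$n\le cj^{-2}\,q\min(q,\beta_0^{-2}).$$
*For every algorithm making at most $cp^{(j-2)/6}$ queries, there are a model with $\delta\ge1/20$ and $\beta\ge\beta_0$, and a $\mathrm{VSTAT}(n)$ oracle, such that $\|\hat\Pi_{\rm t}-\Pi_{\rm t}\|_F>1/2$ with probability at least $1/2$.*

**Remark 2.3.** For fixed $G,d,\delta$ and $\mu=0$, our estimator can be run in this model. The products it needs are determined by means of functions with bounded second moments. Splitting such a function into dyadic levels up to $\sqrt n$ gives its mean within $O(\log n/\sqrt n)$ from $\mathrm{VSTAT}(n)$. Thus $q\min(q,\beta^{-2})$ is the threshold for polynomially many queries, up to logarithms.

## 3. Algorithms

Put $(g,\nu)=(\gamma/\kappa,\lambda_d^{-1/2})$ for FLDA and $(g,\nu)=(\delta/2,1)$ for TRLDA. Let
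$$T=\lceil2\ell/g\rceil,\qquad \sigma_2=C_0\tau,\qquad \sigma_1=\sigma_2\sqrt T.$$
The constants $C_0,C_1$ are large and $c_0$ is small. The constant in (3) and (5) is chosen last.

### 3.1. Estimated products

We use the following theorem of Hopkins [22, Theorem 1.2]. Given $n'\ge Ct$ i.i.d. vectors with covariance $\Gamma$, a polynomial-time estimator of their mean has error at most $C\sqrt{(\mathrm{Tr}\,\Gamma+t\|\Gamma\|_{op})/n'}$ with probability at least $1-e^{-t}$. We take $t=10L$.

Split the sample into eight equal parts.

- One part gives the group frequencies $\hat\pi_y$.
- Two parts are paired in order. Row $j$ of $\hat M$ is the estimated mean of $(X_j-X_j')e_Y/\sqrt{\hat\pi_Y}$.
- Two parts are paired in order to give vectors $\xi^t=(X-X')/\sqrt2$.
- Each observation of one part is matched to the next unused observation with the same label in the last two parts. This gives vectors $\xi^w=(X-X')/\sqrt2$.

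Row $j$ of $\widehat{\Sigma_wZ}$ or $\widehat{\Sigma_tZ}$ is the estimated mean of $\xi_jZ^T\xi$ over a batch of vectors of the corresponding type. Put $\widehat{A_\eta Z}=(1-\eta)\widehat{\Sigma_tZ}-\widehat{\Sigma_wZ}$.

A *large batch* is a fixed fraction of the vectors. Each loop below divides a new large batch evenly among its steps. Each step outside a loop uses a new large batch. Runs for different grid points share batches. Estimates $Q^T\widehat{\Sigma Q}$ used outside (2) are symmetrized. The entrywise estimates of Theorem 2.2 come from $Z=e_1,\dots,e_p$ on one large batch.

### 3.2. Initial stage for FLDA

Put $\alpha=c_0\gamma^2$, $h=\sigma_1\sqrt r/\alpha$, $\theta=1-1/(2\kappa)$ and $w_i=\theta^ie^\ell\tau$.

**Algorithm 1.**

1. Start at $Z_0=0$. For $0\le i<T$, set $Z_{i+1}=\mathcal S_{h+w_i/4}(Z_i-\widehat{\Sigma_wZ_i}+\hat M)$.
2. Set $U=\mathrm{orth}(Z_T)$ and $\hat U=U(U^T\widehat{\Sigma_wU})^{-1/2}$.
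3. Return $\mathrm{orth}(\hat U\hat J)$, where $\hat J$ holds the top $d$ left singular vectors of $\hat U^T\hat M$.

### 3.3. Initial stage for TRLDA

If the first term attains the minimum in (5), return $\mathrm{orth}(\mathcal S_{\sigma_1}(U))$, where $U$ holds the top $d$ eigenvectors of $\hat H$. Otherwise put $m=Gd$, $\alpha=c_0\delta^3/\sqrt d$ and $h=m^{3/2}\sigma_1/\alpha$, and proceed as follows.

**Algorithm 2.** Carry out steps 1 and 2 for each $\eta\in\{0,1/n,\dots,1\}$.

1. Set $K_0=\mathcal S_h(\hat M)$, $K_{i+1}=\mathcal S_h(\widehat{A_\eta K_i})$ and $Q=\mathrm{orth}[K_0,\dots,K_{d-1}]$.
2. Repeat $Q\leftarrow\mathrm{orth}(\mathcal S_h(Q+\frac12\widehat{A_\eta Q}))$ for $T$ steps. Call the result $Q_\eta$.
3. Estimate $Q_\eta^T\Sigma_wQ_\eta$ and $Q_\eta^T\Sigma_tQ_\eta$. Among the orthonormal $p\times d$ matrices with columns in some $\mathrm{col}(Q_\eta)$, return one with the largest estimated trace ratio.

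Step 3 is solved to accuracy $1/n$ by bisection and eigendecomposition [20].

### 3.4. Refinement stage

Let $\mathcal T$ be the map in (2) or (4). Put $\hat\nu(Q)=1/s_d(\hat M^TQ)$ for FLDA and $\hat\nu(Q)=1$ for TRLDA. A *pass at level $\sigma$* consists of $T$ steps
$$Q\leftarrow\mathrm{orth}\big(\mathcal S_{C_1\hat\nu(Q)\sigma}(\mathcal T(Q))\big).$$

**Algorithm 3.**

1. Run a pass at level $\sigma_1$ from the initial estimate, and call the result $Q_*$.
2. Estimate $\Sigma Q_*$ from a large batch, for $\Sigma\in\{\Sigma_w,\Sigma_t\}$.
3. Run a pass at level $\sigma_2$ from $Q_*$. In it, estimate $\Sigma Q$ by $\widehat{\Sigma Q_*}\,Q_*^TQ+\widehat{\Sigma Q'}$, where $Q'=(I-Q_*Q_*^T)Q$.
4. Return $\hat\Pi_{\rm f}=Q(Q^T\widehat{\Sigma_wQ})^{-1}Q^T$ or $\hat\Pi_{\rm t}=QQ^T$.

## 4. Discussion

With a fixed number of groups and fixed eigengaps, the two criteria have the same statistical difficulty but different computational difficulty. A sparse Fisher subspace can always be found efficiently from order $q\log p$ observations. A sparse trace-ratio subspace may contain a direction that the means barely reveal, and it then inherits the barrier of sparse principal component analysis.

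The powers of $G,d,\gamma,\delta$ in (3) and (5) are not optimized. We do not claim that the Fisher rate is sharp when $\gamma\to0$ or $G\gg d+\log p$. The tuning uses $\kappa$ and the gap. Except for the last assertion of Theorem 2.1, we assume a bounded spectrum, where [1] uses restricted or entrywise upper bounds. Theorem 2.6 covers statistical query algorithms only.

## Appendix

Write $V$ for the target, $S$ for its set of nonzero rows, and $P$ for the orthogonal projector onto $\mathrm{col}(V)$. The singular values of $V$ lie in $[1,\sqrt\kappa]$, and $\nu\ge\kappa^{-1/2}$.

### Preliminary lemmas

**Lemma A.1.** *With probability at least $1-e^{-2L}$, we have $\|\hat M-M\|_{2,\infty}\le C\sqrt{(G+L)/n}$. On the same event, every product estimated in Section 3, for a matrix $Z$ with $k$ columns and a batch of size $n'$, has row errors at most $C\|Z\|_{op}\sqrt{(k+L)/n'}$.*

*Proof.* Since $n\ge CGL$, Chernoff's bound shows that the matching succeeds and that $\hat\pi_y/\pi_y\in[1/2,2]$ for all $y$, except with probability $e^{-9L}$. By coupling with an infinite supply of partners, we may treat the $\xi^w$ as i.i.d. Their second moment matrix is $\Sigma_w$, and that of $\xi^t$ is $\Sigma_t$.

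Both types satisfy $\mathbb E\,\xi_j^2\langle u,\xi\rangle^2\le C\|u\|_2^2$. For $\xi^w$, use (C2) and Cauchy–Schwarz. For $\xi^t$, split $\langle u,X-X'\rangle$ into $\langle u,\mu_Y-\mu_{Y'}\rangle$ and a noise term. For the first term, condition on the labels and use (C3) and $\Sigma_b\preceq I$. For the second, use Cauchy–Schwarz and $\mathbb E\xi_j^4\le C$.

Each $Z$ is independent of its batch. The sample size conditions give $n'\ge CL$, and there are at most $C(p+n^2)$ products. Hopkins' theorem and a union bound prove the claim about products.

Given $\hat\pi$, the vector defining row $j$ of $\hat M$ has a diagonal second moment matrix bounded by $CI$. Its mean has entries $M_{jy}\sqrt{\pi_y/\hat\pi_y}$. By (C3), this mean is within $C\chi$ of row $j$ of $M$, where $\chi^2=\sum_y(\hat\pi_y-\pi_y)^2/\pi_y$. Now $\chi$ is the norm of an average of centred vectors with norm at most $C\sqrt G$ and covariance at most $I_G$. Talagrand's inequality [23] gives $\chi\le C(\sqrt{(G+L)/n}+\sqrt G\,L/n)$ except with probability $e^{-9L}$. The last term is absorbed because $n\ge GL$. ∎

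We work on this event in all the upper bound proofs.

**Lemma A.2.** *Let $J$ be square with singular values in $[a,b]$, $a>0$. Suppose that $ZJ=W+F+E$, where $W$ vanishes outside a set of $q'$ rows and $\|E\|_{2,\infty}\le ah/2$. Then*
$$\|\mathcal S_h(Z)J-W\|_F\le\|F\|_F+2bh\sqrt{q'},$$
*and $\mathcal S_h(Z)$ has at most $4\|F\|_F^2/(ah)^2$ nonzero rows outside that set.*

*Proof.* Thresholding shortens each row of $ZJ$ by at most $bh$, and shortens a surviving row by at least $ah$. Inside the set, the error in row $j$ is at most $\|F_{j*}\|_2+2bh$. Outside it, a surviving row has positive norm at most $\|F_{j*}\|_2-ah/2$. Both claims follow. ∎

We also write $\mathcal S_h(Z)=DZ$ with $D$ diagonal and $0\preceq D\preceq I$. Let $D'$ be $D$ with its entries in $S$ reset to one. Then
$$D'V=V,\qquad \|(D-D')Z\|_F\le h\sqrt q.\tag{A1}$$

Errors are measured by
$$\omega(Z)=\inf\{\|\Xi\|_F:\ V^T\Xi=0,\ \mathrm{col}(V+\Xi)\subseteq\mathrm{col}(Z)\}.$$
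Suppose that $\mathrm{col}(V+F)\subseteq\mathrm{col}(Z)$ and $\|PF\|_F<1$. Multiplying on the right by $(I+V^+F)^{-1}$, where $V^+$ is the pseudoinverse, gives
$$\omega(Z)\le\frac{\|(I-P)F\|_F}{1-\|PF\|_F}.\tag{A2}$$
For an orthonormal $p\times d$ matrix $Q$, put $s(Q)=\|(I-P)Q\|_F$. Then $s(Q)\le\omega(Q)$. Applying (A2) to $QQ^TV$ gives $\omega(Q)\le Cs(Q)$ when $s(Q)\le c$.

For TRLDA, expansion in the eigenvectors of $A$ gives
$$\delta s(Q)^2\le\langle A,P-QQ^T\rangle=\mathrm{Tr}(Q^T\Sigma_tQ)\{\eta^*-\eta(Q)\}\le2s(Q)^2.\tag{A3}$$
The trace here lies in $[d/\kappa,d]$. Hence Frobenius errors $x\le c$ in $Q^T\Sigma_wQ$ and $Q^T\Sigma_tQ$ cause an error of at most $Cx/\sqrt d$ in $\eta(Q)$.

The matrix $\Gamma=V^T(I+A/2)V$ has eigenvalues in $[1/2,3/2]$. Since the $d$th eigenvalue of $A$ is nonpositive,
$$\|(I+A/2)\Xi\Gamma^{-1}\|_F\le(1-\delta/2)\|\Xi\|_F\quad\text{whenever }V^T\Xi=0.\tag{A4}$$

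For FLDA, write $B=\Sigma_w$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. The singular value decomposition of $B^{-1/2}M$ gives
$$M=BV\Lambda^{1/2}\Theta^T+M_\perp,\qquad \Theta^T\Theta=I_d,\quad V^TM_\perp=0,\quad M_\perp\Theta=0.$$
Put $B_\perp=B-BVV^TB$, so that $x^TB_\perp x=\min_z(x-Vz)^TB(x-Vz)$. Then
$$\kappa^{-1}(I-P)\preceq B_\perp\preceq I-P,\qquad M_\perp M_\perp^T\preceq\lambda_{d+1}B_\perp.\tag{A5}$$

### Analysis of the refinement stage

**Lemma A.3.** *Let $Q$ be orthonormal and $p\times d$, with at most $k$ nonzero rows outside $S$. Suppose that the estimates in $\mathcal T(Q)$ have row errors at most $\sigma$. Put $\omega=\omega(Q)$ and $\zeta=\nu\sigma(\sqrt q+\omega\sqrt k)$. If $\omega+\zeta\le c$, then $\hat\nu(Q)\asymp\nu$, and there is a $J$ with singular values in $[c,C]$ such that*
$$\mathcal T(Q)J=V+F+E,\qquad \|F\|_F\le(1-g)\omega+C(\omega^2+\zeta),\qquad \|E\|_{2,\infty}\le C\nu\sigma.$$

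*Proof.* Write $W=V+\Xi=QJ_0$ with $V^T\Xi=0$ and $\|\Xi\|_F=\omega$. The singular values of $J_0$ lie in $[1,C]$. Splitting the rows into $S$ and its complement shows that
$$\|Q^TE'\|_F\le\zeta/\nu\quad\text{whenever }\|E'\|_{2,\infty}\le\sigma.\tag{A6}$$

*TRLDA.* By (A3) and (A6), $|\hat\eta(Q)-\eta^*|\le C(\omega^2+\zeta)/\sqrt d$. Therefore
$$\mathcal T_{\rm t}(Q)=(I+A/2)Q+O_F(\omega^2+\zeta)+E',\qquad \|E'\|_{2,\infty}\le\sigma.$$
Take $J=J_0\Gamma^{-1}$ and use (A4).

*FLDA.* Take $J=J_0$. Write $\hat M=M+E_M$ and $\widehat{\Sigma_wQ}=BQ+E_B$. Put
$$N=\hat M^TW,\qquad \Psi=W^T(BQ+E_B)J,\qquad H=N(N^TN)^{-1}\Psi.$$
Then
$$\mathcal T_{\rm f}(Q)J=W-BW+MH+(E_MH-E_BJ).\tag{A7}$$

Let $K=V^TBW=I+O_F(\omega)$. By (A5) and (A6), we have $\|M_\perp\|_{op}\le1/\nu$, $\Psi=K^TK+O_F(\omega^2+\zeta)$, and
$$N=(\Theta+\Omega)\Lambda^{1/2}K,\qquad \Omega=(M_\perp^T\Xi+E_M^TW)K^{-1}\Lambda^{-1/2}=O_F(\omega+\zeta).$$
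This proves $\hat\nu(Q)\asymp\nu$. It also gives
$$H=(\Theta+\Omega)\{I+O_F(\omega+\zeta)\}\Lambda^{-1/2}K^{-T}\Psi.$$
Thus $\|H\|_{op}\le C\nu$, and the last term of (A7) can be taken as $E$. Since $M_\perp\Theta=0$,
$$M_\perp H=M_\perp M_\perp^T\Xi\Lambda^{-1}+O_F(\omega^2+\zeta).$$

Next, the identity $N^TH=\Psi$ reads
$$K^T\Lambda^{1/2}\Theta^TH+\Xi^TM_\perp H+W^TE_MH=\Psi.$$
Hence $\Lambda^{1/2}\Theta^TH=K+O_F(\omega^2+\zeta)$. As $BW=BVK+B_\perp\Xi$, we obtain
$$W-BW+MH=V+(I-P-B_\perp)\Xi+M_\perp M_\perp^T\Xi\Lambda^{-1}+O_F(\omega^2+\zeta).$$
Column $i$ of $\Xi$ is multiplied here by $I-P-B_\perp+\lambda_i^{-1}M_\perp M_\perp^T$. By (A5), this matrix lies between $0$ and $(1-\gamma/\kappa)I$. ∎

Call $Q$ *$(u,\sigma)$-accurate* if $\omega(Q)\le u$ and $Q$ has at most $u^2/(\nu\sigma)^2$ nonzero rows outside $S$.

**Lemma A.4.** *There is a constant $c_*>0$ with the following property. If $\nu\varepsilon\ell\le cg^3$ and the initial estimate is $(u_0,\sigma_1)$-accurate with $u_0\le c_*g$, then the output of Algorithm 3 has Frobenius error at most $C\nu\varepsilon/g$.*

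*Proof.* Consider a pass at level $\sigma\le\sigma_1$ whose row errors are at most $\sigma$. Put $x=\nu\sigma\sqrt q$. By hypothesis, $x/g^2$ is as small as we wish.

Suppose that $Q$ is $(u,\sigma)$-accurate with $u\le c_*g$. Then $\zeta\le x+u^2$, so Lemma A.3 gives $\|F\|_F\le(1-g)u+C(u^2+x)$. For large $C_1$ and small $c_*$, Lemma A.2 and (A2) show that the next iterate is $(u',\sigma)$-accurate, where
$$u'=(1-g/2)u+Cx.$$
The values of $u$ stay below $\max(u_0,2Cx/g)\le c_*g$, so the induction continues. Since $(1-g/2)^T\le e^{-\ell}\le\varepsilon$, the pass ends with $u\le Cx/g$.

By Lemma A.1, this applies to the first pass. Thus $Q_*$ is $(u_*,\sigma_1)$-accurate with $u_*=C\nu\varepsilon\sqrt T/g\le c_*g$. It is then also $(u_*,\sigma_2)$-accurate.

In the second pass, $\omega(Q)\le u_*$ implies $\|Q'\|_{op}\le2u_*$. The row errors are then at most
$$C\tau+2\sigma_1u_*\le\sigma_2,$$
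because $\sigma_1u_*\le C\tau\nu\varepsilon\ell/g^2\le\tau$. The same induction therefore applies. It ends with a $(u,\sigma_2)$-accurate matrix $Q$, where $u=C\nu\varepsilon/g$.

For TRLDA, $\|QQ^T-P\|_F=\sqrt2\,s(Q)\le\sqrt2\,u$. For FLDA, (A6) gives $Q^T\widehat{\Sigma_wQ}=Q^TBQ+O_F(u)$. Moreover, $Q=Q_0+O_F(u)$ for an orthonormal basis $Q_0$ of $\mathrm{col}(V)$, and $\Pi_{\rm f}=Q_0(Q_0^TBQ_0)^{-1}Q_0^T$. Condition (C1) completes the proof. ∎

Each sample size condition in Theorems 2.1 and 2.4 implies $\nu\varepsilon\ell\le cg^3$. It remains to check the initial estimates.

### Proof of Theorem 2.1

Put $b=\|M_\perp\|_F\le\sqrt{r\lambda_d}$ and $a=h\sqrt q+\sigma_1b/h$. Condition (3) gives $a\le2\alpha\sqrt{\lambda_d}$. Let $W_0=V\Lambda^{1/2}\Theta^T$. The matrix thresholded at step $i$ is
$$W_0+\{(I-B)(Z_i-W_0)+M_\perp\}+E_i,\tag{A8}$$
where $E_i$ is the estimation error.

*Step 1: the iterates are bounded and sparse.* We show by induction that
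$$\|Z_i\|_{op}\le2\kappa,\qquad \|Z_i-W_0\|_F\le\kappa(w_i\sqrt q+b+2h\sqrt q).$$
This holds at $i=0$, since $\|W_0\|_F\le\kappa\sqrt d$ and $w_0\sqrt q\ge\sqrt d$.

Given the bounds at $i$, we have $\|E_i\|_{2,\infty}\le C\sigma_1\le h/2$. Apply Lemma A.2 to (A8), using $\|I-B\|_{op}\le1-1/\kappa$. It gives the second bound at $i+1$. It also shows that $Z_{i+1}$ has at most $k=C(q+b^2/h^2)$ nonzero rows.

On these rows and $S$, the Frobenius norm of $E_i$ is at most $C\sigma_1\sqrt k\le Ca\le1$. Hence
$$\|Z_{i+1}\|_{op}\le(1-1/\kappa)2\kappa+\|M\|_{op}+1\le2\kappa.$$

*Step 2: their span nearly contains $V$.* Put $\Delta_i=Z_i\Theta-V\Lambda^{1/2}$. Multiplying (A8) by $\Theta$ removes $M_\perp$. By (A1),
$$\Delta_{i+1}=D'(I-B)\Delta_i+O_F(a+w_i\sqrt q).$$
Since $1-1/\kappa<\theta$ and $w_T\le\tau$, it follows that $\|\Delta_T\|_F\le Ca$.

*Step 3: extraction of the subspace.* Put $U_0=U(U^TBU)^{-1/2}$. As $U$ has at most $k$ nonzero rows,
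$$\hat U=U_0+O_F(a),\qquad \hat U^T\hat M=U_0^TM+O_F(a).$$
Let $P_0$ be the projector onto the span of the orthonormal columns $B^{1/2}U_0$, and put $\tilde V=B^{1/2}V$. Step 2 gives $(I-P_0)\tilde V\Lambda^{1/2}=O_F(a)$, so $(I-P_0)\tilde V=O_F(\nu a)$. Consequently,
$$\tilde V^TP_0B^{-1/2}M_\perp=-\tilde V^T(I-P_0)B^{-1/2}M_\perp=O_F(a).$$
Combining these bounds,
$$B^{1/2}U_0\hat U^T\hat M=\tilde V\Lambda^{1/2}\Theta^T+(I-\tilde V\tilde V^T)P_0B^{-1/2}M_\perp+O_F(a).$$

The two main terms have orthogonal column spaces and orthogonal row spaces. The second has operator norm at most $\sqrt{\lambda_{d+1}}$. Their sum therefore has leading left singular vectors $\tilde V$, with a singular value gap of at least $\gamma\sqrt{\lambda_d}/2$.

Wedin's $\sin\Theta$ theorem shows that $B^{1/2}U_0\hat J$ equals $\tilde V$ times an orthogonal matrix, up to $O_F(\nu a/\gamma)$. Also $\nu\sigma_1\sqrt k\le C\nu a$. The output of Algorithm 1 is thus $(u_0,\sigma_1)$-accurate with $u_0=C\nu a/\gamma\le Cc_0\gamma$. Lemma A.4 gives the error bound.

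*Step 4: the case $d=\mathrm{rank}(\Sigma_b)$.* Here $b=0$ and $u_0\le C\nu\sigma_1\sqrt q$. The preceding arguments bound the number of nonzero rows of every iterate by $k_0=Cq\ell$.

Let $\mathcal J$ contain $S$, the support of the current iterate and, in the second pass, the support of $Q_*$. Before orthonormalization, the rows $\mathcal J$ of a step coincide with that step applied to $(X_{\mathcal J},Y)$. This submodel has the same $V$ and $\Lambda$, since $M=BV\Lambda^{1/2}\Theta^T$.

If the next iterate had more than $k_0$ nonzero rows, including $k_0+1$ of them in $\mathcal J$ would contradict the bound in the submodel. We may therefore include all its nonzero rows and analyse the step in a submodel of dimension at most $Cq\ell$. Lemma A.1 uses (C2) only at coordinate vectors and at vectors $Zu$, which have at most $Cq\ell$ nonzero entries. ∎

### Proof of Theorem 2.2

For $\eta>\eta^*$, we have $\hat f(\eta)\le\max_{H\in\mathcal F^d}\langle A_\eta,H\rangle<0$. For $\eta\le\eta^*$, taking $H=P$ gives $\hat f(\eta)\ge(\eta^*-\eta)d/\kappa-2\lambda R$. Since $R\ge d$, these bounds give $0\le\eta^*-\tilde\eta\le C\lambda R/d$.

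Let $\Delta=\hat H-P$. The curvature lemma [21, Lemma 3.1] states that $\frac\delta2\|\Delta\|_F^2\le-\langle A,\Delta\rangle$. By optimality of $\hat H$,
$$-\langle A,\Delta\rangle\le(\eta^*-\tilde\eta)\langle\Sigma_t,\Delta\rangle+\lambda(\|\Delta\|_{1,1}+\|P\|_{1,1}-\|P+\Delta\|_{1,1}).$$
The last term is at most $2\lambda\sum_{i,j}\min(|\Delta_{ij}|,|P_{ij}|)\le2\lambda\min(R,q\|\Delta\|_F)$.

The matrix $\Delta$ has trace zero and at most $d$ negative eigenvalues, so $|\langle\Sigma_t,\Delta\rangle|\le2\sqrt d\|\Delta\|_F$. Since $R\le q\sqrt d$ and $\|\Delta\|_F\le\sqrt{2d}$, the first term is also at most $C\lambda\min(R,q\|\Delta\|_F)$. The result follows. ∎

### Proof of Theorem 2.4

We show that each initial estimate is $(c_*g,\sigma_1)$-accurate. Lemma A.4 then applies.

*Convex start.* The matrix $UU^T$ is a nearest rank-$d$ projector to $\hat H$. Theorem 2.2 therefore gives $s(U)\le Cq\lambda/\delta$, which is a small multiple of $\delta$ by (5). Apply Lemma A.2 to $U=PU+(I-P)U$ with $E=0$.

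*Krylov start.* All row errors are at most $Cm\sigma_1\le C\alpha h/\sqrt m\le h/2$. Condition (5) gives
$$h\sqrt q\le\alpha\beta/m.\tag{A9}$$
For every grid point, Lemma A.2 with $q'=0$ shows that each power step keeps at most $9m/h^2$ rows. On any set of this many rows, an error matrix has Frobenius norm at most $C\alpha$.

Consider the grid point nearest to $\eta^*$. The difference between $A_\eta$ and $A$ can be absorbed into the row errors. Lemma A.2 with $q'=0$ gives $\|K_i\|_F\le\|M\|_F\le\sqrt G$.

Each row of $K_{i+1}-AK_i$, and of $K_0-M$, has norm at most $2h$. Since $V^TA=(V^TAV)V^T$,
$$\|V^TK_i-V^TA^iM\|_F\le2(i+1)h\sqrt q.$$
By (A9), the matrix $K=[K_0,\dots,K_{d-1}]$ satisfies $s_d(V^TK)\ge\beta/2$. Considering $K(V^TK)^+$ gives $\omega(K)\le\bar\omega:=2\sqrt m/\beta$. Note that $\bar\omega\ge2$.

Suppose that the current iterate has $\omega=\omega(Q)\le\bar\omega$, attained at $V+\Xi$. Put $J=Q^T(V+\Xi)\Gamma^{-1}$, so that $\|J\|_{op}\le2(1+\omega)$. The matrix to be thresholded is $Z=(I+A/2)Q+E$. By (A1),
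$$\mathcal S_h(Z)J=V+D'(I+A/2)\Xi\Gamma^{-1}+(DEJ)_{S^c}+F,$$
where the subscript $S^c$ sets the rows in $S$ to zero, and $\|F\|_F\le4h\sqrt q(1+\omega)\le12\alpha$.

The second and third terms are *exactly* orthogonal to $V$. Thus the noise on the many retained rows outside $S$ cannot erase the weak initial signal. By (A2) and (A4), the next error is at most
$$\frac{(1-\delta/2)\omega+C\alpha(1+\omega)}{1-12\alpha}\le(1-\delta/4)\omega+C\alpha\le\bar\omega.$$
Since $(1-\delta/4)^T\bar\omega\le\varepsilon\bar\omega\le\alpha$, we end with $\omega(Q_\eta)\le C\alpha/\delta$.

In step 3 of Algorithm 2, all trace ratios are estimated within $C\alpha/\sqrt d$. Some candidate has $s\le C\alpha/\delta$. By (A3), the selected matrix $Q$ satisfies
$$\delta s(Q)^2\le C\alpha^2/\delta^2+C\alpha\sqrt d\le Cc_0\delta^3.$$
It has at most $9\alpha^2/\sigma_1^2$ nonzero rows. It is therefore $(c_*g,\sigma_1)$-accurate for small $c_0$.

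*Exhaustive start.* Take a Frobenius $1/n$-net of the orthonormal $p\times d$ matrices with at most $q$ nonzero rows. Its log-cardinality is at most $CqdL$. For each member $U$, estimate $\mathbb E\|U^T\xi\|_2^2$ for both types of $\xi$, using a large batch and $t=CqdL$.

By (C1) and (C3), $\|\mu_y-\mu\|_2^2\le\kappa G$. The variances are therefore at most $CGd^2$. Except with probability $e^{-2L}$, all trace ratios on the net are estimated within $C\sqrt{GqdL/n}$. By (A3), the maximizer satisfies $\delta s^2\le Cd\sqrt{GqdL/n}$, which is a small multiple of $\delta^3$. It has at most $q$ nonzero rows, so it is $(c_*g,\sigma_1)$-accurate. ∎

### Proof of Theorem 2.5

Let $d/3\le d'\le d$ and $0<\epsilon\le1/2$. There is a family of $p\times d'$ matrices $\Xi$ with the following properties.

- Each vanishes on the first $d$ rows and has at most $q-d$ nonzero rows.
- Each has $\|\Xi\|_F=\epsilon$ and rows of $\ell_1$ norm at most one.
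- Pairwise distances are at least $c\epsilon$, and the log-cardinality is at least $cn\varepsilon_0^2$.

Indeed, take the larger of two Varshamov–Gilbert families [23, Lemmas 4.7 and 4.10]. One consists of scaled sign matrices on $q-d$ fixed rows. The other consists of scaled indicators of $(q-d)$-sets, placed in one column.

Let $E$ be orthonormal and $p\times d'$, supported on the first $d$ rows, and let $P_\Xi$ project onto $\mathrm{col}(E+\Xi)$. The identity $(I-P_{\Xi'})(E+\Xi)=(I-P_{\Xi'})(\Xi-\Xi')$ and the bound $\epsilon\le1/2$ give $\|P_\Xi-P_{\Xi'}\|_F\asymp\|\Xi-\Xi'\|_F$.

Put $E_0=[e_1,\dots,e_d]$ and $\Theta_{yi}=\sqrt{2/G}\cos\{\pi i(y-\frac12)/G\}$ for $1\le i\le d$. The columns of $\Theta$ are orthonormal and sum to zero. In both parts, the group means are the columns of $\sqrt G\,M$. Their entries are bounded by one, which gives (C3).

(a) Take $d'=d$, $E=E_0$, $\Sigma_w=I/2$ and $M=\sqrt{\lambda_0/2}\,(E_0+\Xi)\Theta^T$. Then (C1) holds, $\lambda_d\ge\lambda_0$ and $\Pi_{\rm f}=2P_\Xi$. The Kullback–Leibler divergences between sample distributions are at most $Cn\lambda_0\epsilon^2$.

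(b) Take $d'=\lfloor d/2\rfloor$ and split $E_0=[E_1,E]$. Define $a\in[1/16,1/8]$ by $(d-d')a+d'\delta=d/16$. Put
$$M=\tfrac12E_0\Theta^T,\qquad A=-\tfrac1{16}I+aE_1E_1^T+\delta P_\Xi,\qquad \Sigma_w=\Sigma_b-2A.$$
Then $I/16\preceq\Sigma_w\preceq\Sigma_t\preceq I$ and $A=\Sigma_b-\Sigma_t/2$. The top $d$ eigenvalues of $A$ sum to zero. Hence $\eta^*=1/2$, the gap is $\delta$, and $\Pi_{\rm t}=E_1E_1^T+P_\Xi$. Moreover, $\beta^2\ge\frac14(1+\epsilon^2)^{-1}\ge\frac15$. Only $\Sigma_w$ varies, and the divergences are at most $Cn\delta^2\epsilon^2$.

Choose $\epsilon=c\min(1,\varepsilon_0/\sqrt{\lambda_0})$ in (a) and $\epsilon=c\min(1,\varepsilon_0/\delta)$ in (b). Fano's inequality, or Le Cam's bound for a family of two, proves both claims. ∎

### Proof of Theorem 2.6

Let $Y$ be uniform on three labels. Let $a_Y,b_Y$ be centred, uncorrelated contrasts of variance one. Draw $v$ uniformly from the unit vectors with $q-1$ equal positive entries among coordinates $2,\dots,p$. Define
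$$\mathbb P_v:\ 2X\mid Y\sim N(a_Ye_1+2\beta_0b_Yv,\ I-vv^T/2),\qquad \mathbb P_0:\ 2X\mid Y\sim N(a_Ye_1,I).$$

Under $\mathbb P_v$, the matrix $[e_1,v]$ maximizes the between-group trace and minimizes the within-group trace. Thus $V_{\rm t}=[e_1,v]$ and $\eta^*=(1+4\beta_0^2)/(5/2+4\beta_0^2)\in[2/5,4/7]$. It follows that $\delta\ge\frac14\min(1-\eta^*,\eta^*/2)\ge1/20$. Also $\beta\ge\beta_0$, and (C1)–(C3) hold.

*Correlations.* The likelihood ratio is $\mathcal L_v=f_Y(2v^TX)$, where $f_y$ is the density of $N(2\beta_0b_y,1/2)$ relative to $N(0,1)$. Its Gaussian $L^2$ norm is bounded, and its first Hermite coefficient is $2\beta_0b_y$. With $\rho=v^Tv'\in[0,1]$, the Hermite expansion gives
$$0\le\chi(v,v'):=\mathbb E_0(\mathcal L_v-1)(\mathcal L_{v'}-1)\le4\beta_0^2\rho+C\rho^2.$$
Two independent supports share at least $j$ points with probability at most $(q^2/p)^j\le p^{-j/3}$. If they share fewer, the hypothesis on $n$ gives $\chi\le1/(4n)$.

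*One query.* Fix $\phi$, with means $m_v$ and $m_0$. Let $\mathcal B$ be the set of $v$ for which $m_0$ is not a valid answer, and suppose that it has probability $w>0$. For $v\in\mathcal B$,
$$\mathrm{Var}_0\phi\le m_0(1-m_0)\le m_v(1-m_v)+|m_v-m_0|\le2n(m_v-m_0)^2.$$
Average $\mathrm{sign}(m_v-m_0)(\mathcal L_v-1)$ over $\mathcal B$, and apply Cauchy–Schwarz against $\phi-m_0$. This gives
$$\frac1{2n}\le\mathbb E[\chi(v,v')\mid v,v'\in\mathcal B]\le\frac1{4n}+\frac{Cp^{-j/3}}{w^2}.$$
As $n\le q^2\le p^{2/3}$, we obtain $w\le Cp^{-(j-2)/6}$.

*All queries.* Let the oracle answer $m_0$ whenever this is valid, and condition on the algorithm's randomness. Take a union bound over the queries made when all answers are the means under $\mathbb P_0$. With probability at least $3/4$ over $v$, the algorithm receives exactly these answers and returns a fixed matrix.

A matrix within $1/2$ of the targets for both $v$ and $v'$ forces $2(1-\rho^2)\le1$, hence $\rho>1/2$. By Markov's inequality, this event has probability at most $2q/p\le1/16$. A fixed matrix therefore succeeds on a set of $v$ of probability at most $1/4$. The average failure probability is at least $1/2$, which proves the theorem. ∎
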